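# Minimax PN-GAIL: Sharp Return Guarantees and the Optimal Reward for Imitation from Imperfect Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation from imperfect demonstrations must follow the good examples without copying the bad ones. PN-GAIL (Liu et al., 2025) pursues this goal by giving non-optimal demonstrations to the discriminator as negative examples. Its main theorem writes the objective as a difference of divergences, and this identity was read as showing that the learned policy is optimal. We replace that reading with sharp bounds on the return. Let $\eta$ be the fraction of optimal demonstrations. Even with exact confidence scores and unlimited data, the worst-case suboptimality of PN-GAIL lies between $\sqrt{1-\eta}/4$ and $\sqrt{1-\eta}/3$, and the learned policy can be worse than both demonstrators. We then find a reward that is minimax optimal among all monotone functions of the same discriminator. Its worst-case suboptimality is exactly $(1-\eta)/(1+2\sqrt{1-\eta})$. The guarantee is independent of the horizon and degrades linearly with errors in the scores, the discriminator and the policy optimization.

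## 1 Introduction

Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016) trains a policy to reproduce the state-action distribution of a set of demonstrations. If some demonstrations are poor, it reproduces those as well. Wu et al. (2019) therefore weighted the demonstrations by confidence scores, in a method called 2IWIL. Liu et al. (2025) observed that a frequent action with a low score can still receive a large total weight. Their method, PN-GAIL, counters this by adding a negative risk to the discriminator's loss.

The main justification for PN-GAIL is Theorem 4.3 of Liu et al. (2025). It shows that the objective attracts the policy to the demonstrations and repels it from their non-optimal part. It does not say where the repelled probability goes, so it gives no bound on the return. We ask how good the learned policy is, and whether the same discriminator can produce a better one. Our contributions are as follows, with returns normalized to $[0,1]$.

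1. We prove that PN-GAIL loses at most $\sqrt{1-\eta}/3$ in every MDP, and that the constant $1/3$ cannot be lowered. A lower bound within a factor $1.18$ of our upper bound holds for every $\eta$, so PN-GAIL does not learn an optimal policy in general. We also find the tight dependence on the horizon and on the overlap between the two kinds of demonstrations.

2. We give an explicit reward whose worst-case loss is $(1-\eta)/(1+2\sqrt{1-\eta})$, and prove that no monotone function of the discriminator does better. As $\eta\to1$, this is a quadratic improvement over PN-GAIL and over the other standard adversarial rewards.

3. We extend the guarantee for the new reward to arbitrary scores, discriminators and policies, with linear error terms.

## 2 Related Work

**Imitation learning with confidence scores** With exact scores and unlimited data, 2IWIL and IC-GAIL (Wu et al., 2019) recover the optimal demonstrator. Under biased scores, 2IWIL imitates the biased target, and Section 4.3 shows how the negative risk can prevent this. Pan et al. (2026) use the fixed reward $-\log(1-r)$, where $r$ is the score. They prove recovery under a concentration condition on all feasible occupancy measures. Our bounds need no such condition.

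**Learning from negative examples** The closest earlier analysis is that of Rumi-GAN (Asokan & Seelamantula, 2020), which uses the same discriminator loss for image generation. In the notation of Section 3, their Lemma 3.1 gives the optimal generator $(1+c)P-cN$. This formula applies when it is nonnegative, and the return is then at least that of $P$. The losses studied here arise when it is negative somewhere. Hoang et al. (2025) prove convexity for a related difference of KL divergences. To our knowledge, no general return guarantee for the PN-GAIL objective was known.

**Reward design in adversarial imitation** Different functions of the discriminator correspond to different divergences (Ghasemipour et al., 2019), and Chirra et al. (2025) search empirically for good ones. We solve the worst-case version of this design problem for the positive-negative discriminator. The clipping in our reward is in the spirit of Huber (1965), and its linear error bound resembles those of minimum-distance estimation (Yatracos, 1985).

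## 3 Preliminaries

This section fixes the setting and recalls the theorem that we strengthen.

**Reinforcement learning** Consider an MDP with discount $\gamma\in(0,1)$ and true reward $R(x)\in[0,1]$, where $x=(s,a)$. We identify a policy with its normalized occupancy measure $q$ and write $J(q)=\int qR$. Occupancy measures form a convex set. In a finite MDP they are exactly the nonnegative solutions of the affine Bellman flow equations (Puterman, 2014).

Our lower bounds use finite MDPs. Our upper bounds also hold on general spaces, provided occupancy measures have densities with respect to a common measure and optimal value functions are measurable.

**Imperfect demonstrations** Fix $\eta\in(0,1)$ and put $c=1-\eta$. An *instance* consists of an MDP and two occupancy measures $P=p_{\rm opt}$ and $N=p_{\rm non}$ with $J(N)\le J(P)$. This includes the usual case in which $P$ is optimal. Demonstrations have density $p=\eta P+cN$, and the exact confidence score is $r=\eta P/p$. Define

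$$\operatorname{Gap}(q)=J(P)-J(q),\qquad \omega=\int\min\{P,cN\}.$$

We call $\omega\in[0,c]$ the *overlap*. Note that $\operatorname{Gap}(q)\le \operatorname{TV}(q,P)=\int(q-P)_+$.

**PN-GAIL** The method solves

$$\min_q\max_D\ \mathbb E_q[\log D]+\mathbb E_p[r\log(1-D)]+\mathbb E_p[(1-r)\log D].\tag{1}$$

Theorem 4.3 of Liu et al. (2025) states that the inner maximum is attained at $D_q=(q+cN)/(p+q)$. Up to an additive constant, its value is

$$2\operatorname{JSD}(q\|p)-\operatorname{KL}(q\|p_1)-c\operatorname{KL}(N\|p_1),\qquad p_1=\frac{q+cN}{1+c}.\tag{2}$$

Points where $p+q=0$ contribute nothing and are ignored throughout.

## 4 Approach

We first show by example how the negative risk can mislead a policy. We then define the new reward and state the guarantees. All proofs are in Appendix B.

### 4.1 Motivation

Let $\eta=3/4$. Suppose that three initial actions lead to the following distributions over four absorbing states.

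| | State 1 | State 2 | State 3 | State 4 | Mean reward |
|---|---|---|---|---|---|
| True reward | 1 | 0 | 1 | 0 | |
| Action of $P$ | 1/8 | 1/4 | 5/8 | 0 | 3/4 |
| Action of $N$ | 3/4 | 0 | 0 | 1/4 | 3/4 |
| Undemonstrated action | 0 | 3/8 | 5/8 | 0 | 5/8 |

Give the first action an immediate reward, so that it is the only optimal one. State 1 is good, but $N$ visits it often, so the discriminator rates it below state 2. The policy can lower Eq. (2) by moving probability from state 1 to state 2, and the third action does exactly that.

The discriminator penalizes this action for one step only. As $\gamma\to1$ that penalty becomes negligible, and the learned policy is worse than both demonstrators. The theorems below determine how large this effect can be.

### 4.2 Reward Links and the Minimax Reward

For a discriminator $D$, define its *normalized odds* $u=(1-D)/(\eta D)$. For $D_q$ these are

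$$u_q=\frac{P}{q+cN}.$$

A *link* is a nondecreasing function $\phi:[0,\infty)\to[-\infty,\infty)$ that is finite on $(0,\infty)$. We put $\phi(\infty)=\sup\phi$. A *reward of $D$* is a function $f(x)=\phi(u(x))$, where at a jump of $\phi$ any value between the one-sided limits is allowed. Rewards of $D_q$ are negative subgradients of the convex objective

$$\Phi_\phi(q)=\int\!\int_{q(x)}^{P(x)}\phi\Big(\frac{P(x)}{y+cN(x)}\Big)\,dy\,dx.\tag{3}$$

A *minimizer* always means a minimizer of $\Phi_\phi$ over occupancy measures. One exists in every finite instance, by lower semicontinuity. Let $W(\phi)$ be the supremum of $\operatorname{Gap}(q)$ over all finite instances with prior $\eta$ and all minimizers $q$.

The PN-GAIL reward $-\log D$ has link $\phi_{\rm PN}(u)=\log(1+\eta u)$. After substituting $D_q$, the integrand of Eq. (1) has derivative $\log D_q=-\phi_{\rm PN}(u_q)$ in $q$. Hence $\Phi_{\phi_{\rm PN}}$ equals Eq. (2) up to a constant. This link is strictly increasing and concave. So are the links of $1-D$, of $\log(1-D)$, and of the logit reward $\log\frac{1-D}{D}$ of Fu et al. (2018).

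We propose the link

$$\phi_\star(u)=\begin{cases}(1-\beta/u)_+,&u<1,\\ 1,&u\ge1,\end{cases}\qquad \beta=\frac1{(1+\sqrt c)^2},\tag{4}$$

with $\phi_\star(0)=0$. We also write $\alpha=1-c\beta$. Then $\beta>1/4$ and $\alpha>3/4$.

### 4.3 Theoretical Analysis

Our first theorem turns Eq. (2) into a guarantee on the return. Put

$$z=\frac{\eta}{2-\eta},\qquad G=\frac{\sqrt{1-\eta}}{3+z},\qquad K=\frac{(1+z)\log(1+z)}{z}\le2\log2.$$

**Theorem 4.1.**

*(a) In every instance, every minimizer of Eq. (2) satisfies*
$$\operatorname{Gap}(q)\le\sqrt K\,G\le\tfrac13\sqrt{1-\eta}.$$

*(b) Let $\phi$ be a strictly increasing concave link and let $\delta>0$. There is a finite instance with $0<J(P)-J(N)\le\delta$ in which every minimizer has $\operatorname{Gap}(q)\ge G-\delta$. If $\phi(0)$ is finite, as it is for PN-GAIL, then $P$ can be taken to be the unique optimal policy. The link $\phi(u)=u$ has $W(\phi)=G$.*

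*(c) For $x,n\in[0,1]$ and $u\in[0,\infty)^4$, let*
$$Q^0=(x,1-x,0,0),\quad N^0=(0,0,n,1-n),\quad P^0_i=u_i(Q^0_i+cN^0_i).\tag{5}$$
*Then $W(\phi_{\rm PN})$ equals the supremum of $P^0_1+P^0_3-x$ subject to*
$$\sum_iP^0_i=1,\qquad n\le P^0_1+P^0_3,\qquad \sum_i(P^0_i-Q^0_i)\log(1+\eta u_i)\le0.$$

The bounds in (a) and (b) differ by the factor $\sqrt K<1.18$. As $\eta\to0$ both tend to $1/3$, so the constant in (a) is optimal.

Ordinary GAIL returns $p$, whose gap is $c(J(P)-J(N))\le c$. On the instances of (b) it loses at most $\delta$, while PN-GAIL loses at least $G-\delta$. Since $G>\sqrt c/4$, the worst case of PN-GAIL exceeds that of GAIL whenever $\eta\ge15/16$.

PN-GAIL does well when the overlap is small. The next theorem gives the rate up to absolute constants.

**Theorem 4.2.** *If $P$ is optimal, every minimizer of Eq. (2) satisfies*
$$\operatorname{Gap}(q)\le\min\Big\{\sqrt{2\omega\log2},\ \frac{\omega}{1-\gamma}\Big\}.$$
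*Conversely, let $\gamma\ge0.9$ and $\omega_0\in(0,c]$. There is a four-state instance with $P$ optimal and $\omega\le\omega_0$ in which every minimizer satisfies*
$$\operatorname{Gap}(q)\ge0.003\min\Big\{\sqrt{\omega_0},\ \frac{\omega_0}{1-\gamma}\Big\}.$$

The new link removes both the square root and the dependence on the horizon, and it is exactly minimax optimal.

**Theorem 4.3.** *Let $M=\dfrac{1-\eta}{1+2\sqrt{1-\eta}}$.*

*(a) In every instance, every minimizer of $\Phi_{\phi_\star}$ satisfies $\operatorname{Gap}(q)\le\min\{M,4\omega\}$.*

*(b) Let $\phi$ be any link, $t\in(0,M]$ and $\delta>0$. There is a finite instance with $\omega\le t+\delta$ that has a minimizer with $\operatorname{Gap}(q)\ge t-\delta$. In this instance $J(P)$ is within $\delta$ of the optimal return. If $\phi$ is finite and continuous at $0$, then $P$ can be taken exactly optimal.*

*In particular,*
$$\min_\phi W(\phi)=W(\phi_\star)=\frac{1-\eta}{1+2\sqrt{1-\eta}}.$$

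For every $\eta$, this value is below the worst case $1-\eta$ of GAIL. The gain over PN-GAIL is an unbounded factor as $\eta\to1$. As $\eta\to0$, no link avoids a worst-case loss approaching $1/3$.

The qualification in (b) about the optimality of $P$ is needed. A link with $\phi(0)=-\infty$ confines the policy to the support of $P$, which suffices if $P$ is exactly optimal. Part (b) shows that this protection fails once $P$ may be suboptimal by an arbitrarily small amount.

In practice the scores and the discriminator are estimated, and the policy is not fully optimized. Let $\hat r$ be any scores in $[0,1]$. The optimal discriminator for them is $\hat D_q=1-\hat rp/(p+q)$. Define the thresholded demonstrations

$$\hat w=\Big(\frac{\hat r}{\tau}-1\Big)_+p,\qquad \tau=\frac{\eta}{1+\eta}.$$

**Theorem 4.4.** *Let $q$ be any occupancy measure, $D$ any discriminator with values in $[0,1]$, and $f$ a reward of $D$ under $\phi_\star$. Put*
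$$e=\int(p+q)\,|D-\hat D_q|,\qquad \varepsilon=\int(P-q)f.$$
*Then*
$$\operatorname{Gap}(q)\le M+\frac1\alpha\Big(\varepsilon+\frac{e+\mathbb E_p|\hat r-r|}{\tau}\Big),\tag{6}$$
$$\operatorname{TV}(q,P)\le\frac1\beta\Big(\|\hat w-P\|_1+\varepsilon+\frac e\tau\Big).\tag{7}$$

Eq. (7) shows what the negative risk gains: scores below $\tau$ cost nothing, however often they occur. Suppose that $P$ and $N$ have disjoint supports, with $\hat r=1$ on the first and $\hat r\le\tau$ on the second. Then $\hat w=P$. Hence any $q$ that is a best response to a reward of $\hat D_q$ equals $P$. The measure $P$ is such a best response, since $f=1$ is allowed on its support.

For comparison, 2IWIL with its prior estimated by the mean score matches $\hat rp/\int\hat rp$. If $\hat r=\tau$ on the support of $N$, this is $(1-c/2)P+(c/2)N$. It therefore keeps half of the gap of GAIL.

### 4.4 Overall Algorithm

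The algorithm keeps the confidence classifier and the discriminator of PN-GAIL and replaces the reward by Eq. (4). Pseudocode is in Appendix A.

The right sides of Eqs. (6) and (7) are affine in $\varepsilon$ and $e$, and the left sides are convex in $q$. Both bounds therefore hold for the uniform mixture of the iterates, with $\varepsilon$ and $e$ replaced by their averages. The average of $\varepsilon$ is the policy learner's average regret against $P$ on rewards in $[0,1]$. Thus any no-regret learner suffices, as in game-theoretic treatments of imitation (Syed & Schapire, 2007; Zahavy et al., 2021).

## 5 Conclusion

We determined the worst-case return of the PN-GAIL objective and found a minimax optimal reward for its discriminator. The change of reward reduces the loss from order $\sqrt{1-\eta}$ to order $1-\eta$, and the method still ignores frequent demonstrations with low scores. The analysis assumes that $\eta$ is known, and it takes the estimation errors as inputs without bounding them by sample sizes. The minimax statement concerns this discriminator, not all imitation algorithms. We have not evaluated the new reward experimentally.

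## References

- S. Asokan and C. S. Seelamantula. Teaching a GAN what not to learn. *NeurIPS*, 2020.
- S. R. Chirra et al. On discovering algorithms for adversarial imitation learning. arXiv:2510.00922, 2025.
- J. Fu, K. Luo, and S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*, 2018.
- S. K. S. Ghasemipour, R. Zemel, and S. Gu. A divergence minimization perspective on imitation learning methods. *CoRL*, 2019.
- J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- H. Hoang, T. Mai, P. Varakantham, and T. Verma. Learning what to do and what not to do: Offline imitation from expert and undesirable demonstrations. arXiv:2505.21182, 2025.
- P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
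- Q. Liu, H. Fu, K. Tang, C. Chen, and D. Dong. PN-GAIL: Leveraging non-optimal information from imperfect demonstrations. *ICLR*, 2025.
- C. Pan, N. Lu, K. Arulkumaran, and J. Hughes. Imitating the imperfect: Offline-to-online robust imitation learning from heterogeneous demonstrators. arXiv:2611.16020, 2026.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 2014.
- U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- Y.-H. Wu, N. Charoenphakdee, H. Bao, V. Tangkaratt, and M. Sugiyama. Imitation learning from imperfect demonstration. *ICML*, 2019.
- Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

# Appendices

## A Algorithm

**Algorithm 1** Minimax PN-GAIL

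1. **Input:** demonstrations, some with confidence scores, and the prior $\eta$.
2. Fit scores $\hat r$ for all demonstrations.
3. For $t=1,\dots,T$:
   - Sample from the current policy $\pi_t$.
   - Fit $D_t$ by maximizing Eq. (1) with $\hat r$ in place of $r$.
   - Update the policy with the reward $\phi_\star\big((1-D_t)/(\eta D_t)\big)$.
4. **Output:** the uniform mixture of $\pi_1,\dots,\pi_T$.

## B Derivations and Proofs

Write $m=q+cN$ and $\mu=1/(1+c)$. We repeatedly use the fact that, wherever $u=u_q$ is finite,

$$P=uq+cuN.\tag{8}$$

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Let $\phi\ge0$ be a link and $q$ a minimizer. There is a reward $f$ of $D_q$ such that $(P-q)f$ is integrable and $\int(P-q)f\le0$. If $\phi$ is unbounded, then $u_q<\infty$ almost everywhere.*

*Proof.* Let $h_t(x)$ be the inner integral in Eq. (3), evaluated at $q+t(P-q)$. It is convex in $t$, with $h_1=0$ and $h_0\ge-\phi(1)q$. Since $\int h_0\le\Phi_\phi(P)=0$, the function $h_0$ is integrable.

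As $t\downarrow0$, the quotients $(h_t-h_0)/t$ decrease to $-(P-q)f$. Here $f(x)$ is a one-sided limit of $\phi$ at $u_q(x)$, or $\phi(0)$ where $P=0$. The quotients are at most $-h_0$, and their integrals are nonnegative by minimality. Monotone convergence gives the first claim. Where $u_q=\infty$ we have $P>q=0$ and $f=\sup\phi$, which gives the second. $\square$

**Lemma B.2.** *If $a,b\ge0$ and $a+cb=1$, then*
$$a\operatorname{Gap}(q)\le\int(P-aq-cbN)_+=\tfrac12\int|P-aq-cbN|.$$

*Proof.* The function $P-aq-cbN$ has integral zero. Its integral against $R\in[0,1]$ is $a\operatorname{Gap}(q)+cb(J(P)-J(N))$, which is at least $a\operatorname{Gap}(q)$. $\square$

For the lower bounds, a *configuration* consists of probability vectors $P^0,N^0,Q^0$ on a finite set $Y$ and a vector $R^0\in[0,1]^Y$. We require that $Q^0+cN^0>0$, after deleting states where all three probability vectors vanish, and that
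$$\langle P^0,R^0\rangle\ge\max\{\langle N^0,R^0\rangle,\langle Q^0,R^0\rangle\}.$$
Put $u=P^0/(Q^0+cN^0)$ and $\Delta=\langle Q^0-P^0,\phi(u)\rangle$, with $0\cdot\infty=0$.

One family will be used twice. For $0<v_1\le v_2<1$ and $0<t\le\min\{cv_1,1-v_2\}$, let

$$\begin{aligned}
P^0&=\Big(t,\ \tfrac{tv_2}{1-v_2},\ 1-\tfrac t{1-v_2},\ 0\Big),\\
Q^0&=\Big(0,\ \tfrac{t}{1-v_2},\ 1-\tfrac t{1-v_2},\ 0\Big),\\
N^0&=\Big(\tfrac t{cv_1},\ 0,\ 0,\ 1-\tfrac t{cv_1}\Big).
\end{aligned}\tag{9}$$

Here $u=(v_1,v_2,1,0)$ and $\Delta=t(\phi(v_2)-\phi(v_1))$, and $\sum\min\{P^0,cN^0\}=t$.

**Lemma B.3.** *Let $\phi$ be a link that is not constant on $(0,1)$, and take a configuration with $\Delta\ge0$. For every $\delta>0$ there is a finite instance with $J(N)<J(P)$ and the following properties.*

- *For every minimizer $q$, the numbers $J(P),J(N),J(q),\omega$ are within $\delta$ of $\langle P^0,R^0\rangle$, $\langle N^0,R^0\rangle$, $\langle Q^0,R^0\rangle$ and $\sum\min\{P^0,cN^0\}$, respectively.*
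- *$J(P)$ is within $\delta$ of the optimal return. If $\phi(0)$ is finite, $P$ is the unique optimal policy.*

*Proof.* **Step 1: making $\Delta$ positive.** Choose $0<v_1<v_2<1$ with $\phi(v_1)<\phi(v_2)$. Mix the given configuration with a disjoint copy of Eq. (9) that has zero true reward and arbitrarily small weight. The odds at each state are unchanged, and all the quantities in the statement are affine in the weight. We may therefore assume $\Delta>0$.

If $\phi(0)=-\infty$, this forces $Q^0=0$ wherever $P^0=0$. Let $f=\phi(u)$, with any entry $-\infty$ replaced by the smallest finite entry. Then $f$ is a nondecreasing function of $u$, and $\langle Q^0-P^0,f\rangle=\Delta$.

Under the probability vector $\mu(Q^0+cN^0)$, the mean of $u$ is $\mu$. The covariance of $u$ and $f$ under this vector is nonnegative, so
$$\langle P^0,f\rangle\ge\mu\langle Q^0+cN^0,f\rangle.$$
Together with $\langle Q^0,f\rangle\ge\langle P^0,f\rangle$, this gives $\langle N^0,f\rangle\le\langle P^0,f\rangle$. Hence $\langle Q^0-N^0,f\rangle\ge\Delta$.

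**Step 2: the MDP.** Set $\lambda=0$ if $\phi(0)$ is finite. Otherwise take a small $\lambda\in(0,\delta)$ with $\lambda Q^0\le P^0$. The initial state has three actions, with true rewards $1,0,0$. They lead to $Y$ with distributions
$$P'=\frac{P^0-\lambda Q^0}{1-\lambda},\qquad N^0,\qquad Q^0.$$
Each state of $Y$ is absorbing, has one action, and has true reward given by $R^0$. The demonstrators $P$ and $N$ use the action probabilities $(1-\lambda,0,\lambda)$ and $(0,1,0)$.

Since $\langle P',R^0\rangle\ge\langle P^0,R^0\rangle$, the first action is uniquely optimal, and $J(P)$ is within $\lambda$ of the optimum. Moreover,
$$J(P)=(1-\gamma)(1-\lambda)+\gamma\langle P^0,R^0\rangle>\gamma\langle N^0,R^0\rangle=J(N),$$
and $\omega=\gamma\sum\min\{P^0,cN^0\}$.

**Step 3: the minimizers.** Action probabilities $\theta$ induce the distribution $q_\theta=\theta_1P'+\theta_2N^0+\theta_3Q^0$ on $Y$. The inner integral in Eq. (3) is homogeneous of degree one in $(P,N,q)$. The objective therefore has the form
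$$(1-\gamma)\Phi_0(\theta)+\gamma\Phi_Y(q_\theta),$$
where $\Phi_0$ and $\Phi_Y$ do not depend on $\gamma$. The function $\Phi_0$ is bounded below, $\Phi_Y(P^0)=0$, and $\Phi_Y(Q^0)$ is finite.

Monotonicity of $\phi$, Step 1, and the identity $Q^0-P'=(Q^0-P^0)/(1-\lambda)$ give
$$\Phi_Y(q_\theta)\ge\Phi_Y(Q^0)+\langle Q^0-q_\theta,f\rangle\ge\Phi_Y(Q^0)+(1-\theta_3)\Delta.$$

Compare a minimizer with the policy that follows $P$ with probability $s\in(0,1)$ and otherwise takes the third action. For this policy $\Phi_0$ is finite, and $\Phi_Y\le(1-s)\Phi_Y(Q^0)$ by convexity. Thus every minimizer satisfies
$$(1-\theta_3)\Delta\le s\,|\Phi_Y(Q^0)|+C_s\frac{1-\gamma}{\gamma},$$
with $C_s$ independent of $\gamma$. Taking $s$ small and then $\gamma$ close to $1$ makes $\theta_3$ arbitrarily close to $1$, uniformly over minimizers. $\square$

### B.2 Proof of Theorem 4.1

Put $a=(1+\mu)/2$ and $b=\mu/2$. Then $a+cb=1$, $4a=3+z$ and $z=\eta\mu$. We have
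$$(u-a)^2=(u-1)(u-\mu)+\tfrac{c^2\mu^2}4,\qquad (u-b)^2=u(u-\mu)+\tfrac{\mu^2}4.$$
With Eq. (8), these give

$$q(u-a)^2+cN(u-b)^2=(P-q)(u-\mu)+\frac{c\mu^2}{4}(cq+N).\tag{10}$$

*Proof of (a).* Let $\phi=\phi_{\rm PN}$ and $u=u_q$. Define
$$L(v)=\frac{\eta(v-\mu)}{\phi(v)-\phi(\mu)}=\int_0^1(1+\eta v)^s(1+\eta\mu)^{1-s}\,ds.$$
The integral form shows that $L$ is positive, increasing and concave, and that $L(\mu)/L(0)=K$.

By Lemma B.1 and $\int(P-q)=0$,
$$\int\frac{(P-q)(u-\mu)}{L(u)}=\frac1\eta\int(P-q)\big(\phi(u)-\phi(\mu)\big)\le0.$$
Dividing Eq. (10) by $L(u)$ and integrating therefore gives
$$\int\frac{q(u-a)^2+cN(u-b)^2}{L(u)}\le\frac{c\mu}{4L(0)}.$$

The mean of $u$ under the probability density $\mu m$ is $\mu$. Jensen's inequality gives $\int mL(u)\le L(\mu)/\mu$. By Lemma B.2, Eq. (8) and the Cauchy–Schwarz inequality,
$$2a\operatorname{Gap}(q)\le\int\big(q|u-a|+cN|u-b|\big)\le\sqrt{\frac{c\mu}{4L(0)}\cdot\frac{L(\mu)}{\mu}}=\frac{\sqrt{cK}}2.$$
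Since $4a=3+z$, this says $\operatorname{Gap}(q)\le\sqrt K\,G$.

Finally, $(1+z)\log(1+z)\le z+z^2/2$, as one sees by differentiating. Hence $K\le1+z/2\le(1+z/3)^2$, and $\sqrt K\,G\le\sqrt c/3$. $\square$

*Proof of (b).* Use Eq. (5) with $R^0=(1,0,1,0)$, $\sigma=\mu\sqrt c/2$, and
$$x=\tfrac12-c\mu G,\qquad n=\tfrac12+\mu G,\qquad u=(a+\sigma,\ a-\sigma,\ b+\sigma,\ b-\sigma).$$
All the $u_i$ are positive, and $x,n\in(0,1)$. Also $n-x=G$ and $x+cn=(1+c)/2$. Therefore
$$\sum_iP^0_i=a+cb+\sigma\big(2(x+cn)-(1+c)\big)=1,$$
$$\langle P^0,R^0\rangle=ax+cbn+\sigma(x+cn)=n-aG+\tfrac{\sqrt c}4=n.$$
So $P^0$ and $N^0$ both have mean reward $n$, while $Q^0$ has mean reward $n-G$.

Sum Eq. (10) over the four states. The left side is $\sigma^2(1+c)$, and so is the last term on the right. Hence $\langle P^0-Q^0,u\rangle=0$. Since $u_1=1+\mu(\sqrt c-c)/2\ge1$, the vector $P^0-Q^0$ is nonnegative outside state 2.

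Let $\ell\ge\phi$ be an affine function that touches $\phi$ at $u_2$. Then $\langle Q^0-P^0,\ell(u)\rangle=0$, so
$$\Delta=\langle P^0-Q^0,\ \ell(u)-\phi(u)\rangle\ge0.$$
Lemma B.3, applied with $\delta/2$, gives the required instance.

For the link $\eta u$, the proof of (a) applies with $L\equiv1$ and gives $\operatorname{Gap}(q)\le G$. The link $u$ has the same minimizers, so its worst-case gap is $G$. $\square$

*Proof of (c).* With $R^0=(1,0,1,0)$, every feasible point of nonnegative value is a configuration with $\Delta\ge0$. By Lemma B.3, $W(\phi_{\rm PN})$ is at least the supremum.

Conversely, let $q$ be a minimizer in any instance. The function $v\phi_{\rm PN}(v)$ has second derivative $\eta/(1+\eta v)+\eta/(1+\eta v)^2>0$, so it is convex. Since $\phi_{\rm PN}$ is concave, $(v-1)\phi_{\rm PN}(v)$ is convex too. Lemma B.1 and Eq. (8) give
$$\int q\,(u_q-1)\phi_{\rm PN}(u_q)+c\int N\,u_q\,\phi_{\rm PN}(u_q)\le0.$$

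Set $x=J(q)$ and $n=J(N)$. Let $u_1,\dots,u_4$ be the averages of $u_q$ under the measures $qR$, $q(1-R)$, $NR$ and $N(1-R)$, taking any value if the measure is zero. By Eq. (8), $\sum_iP^0_i=1$ and $P^0_1+P^0_3=J(P)\ge n$. Jensen's inequality on each of the four measures gives the last constraint. This feasible point has value $\operatorname{Gap}(q)$. $\square$

### B.3 Proof of Theorem 4.2

Write $\phi=\phi_{\rm PN}$ and $u=u_q$.

*Proof of the upper bound.* By Eq. (8),
$$q(1-u)\big(\phi(1)-\phi(u)\big)=(P-q)\big(\phi(u)-\phi(1)\big)+cNu\big(\phi(1)-\phi(u)\big).$$
The last term is nonpositive where $u\ge1$. Where $u<1$, we have $cNu\le\min\{P,cN\}$. Lemma B.1 therefore gives

$$\int q(1-u)\big(\phi(1)-\phi(u)\big)\le\phi(1)\,\omega.\tag{11}$$

The integrand is nonnegative, and $\phi(1)-\phi(u)\ge\frac{\eta}{1+\eta}(1-u)$ for $u\le1$. Also $(q-P)_+\le q(1-u)_+$. Hence
$$\operatorname{TV}(q,P)^2\le\int q(1-u)_+^2\le\frac{(1+\eta)\log(1+\eta)}{\eta}\,\omega\le2\omega\log2.$$

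Restricting Eq. (11) to the set $\{P=0\}$ shows that this set has $q$-mass at most $\omega$. The performance difference identity (Kakade & Langford, 2002) states that the optimal normalized return minus $J(q)$ equals $\int qA$, where
$$A(s,a)=V^*(s)-Q^*(s,a)\in\big[0,\tfrac1{1-\gamma}\big].$$
Since $P$ is optimal, $A=0$ almost everywhere on $\{P>0\}$. Thus $\operatorname{Gap}(q)\le\omega/(1-\gamma)$. $\square$

*Proof of the lower bound.* Put
$$h=1-\gamma,\qquad \rho=\tfrac1{30}\min\{\sqrt{\omega_0},\ \omega_0/h\},\qquad \nu=5h+9\rho.$$
Then $\nu\le0.8$ and $\rho\nu\le\omega_0/6+\omega_0/100\le\omega_0/4$.

The states are $s_0,s_1,s_2,s_3$, with initial probabilities $\rho,\frac{1-\rho}2,\frac{1-\rho}2,0$. There are three actions.

- Action 1 is a self-loop at $s_1,s_2,s_3$. From $s_0$ it leads to $s_3$ with probability $\nu$ and to $s_1$ otherwise.
- Action 2 is available at $s_0,s_1,s_2$ and leads to $s_3$.
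- Action 3 is available at $s_0$ and leads to $s_2$.

The true reward is $1$ at $(s_1,1)$ and $0$ elsewhere. The demonstrator $P$ always takes action 1, which is optimal. The demonstrator $N$ takes action 2 wherever it is available. They share only the pair $(s_3,1)$, where $P=\gamma\rho\nu$ and $N=\gamma$. Hence $\omega\le\omega_0$.

Suppose that a minimizer $q$ has $\operatorname{Gap}(q)<\gamma\rho(1-\nu)/2$. Let $\theta$ be its probability of action 1 at $s_0$. We have
$$J(P)=\tfrac{1-\rho}2+\gamma\rho(1-\nu),\qquad J(q)=q(s_1,1)\le\tfrac{1-\rho}2+\gamma\rho(1-\nu)\theta.$$
It follows that $\theta>1/2$ and $q(s_1,1)\ge(1-\rho)/2$. Also $q(s_2,1)\le(1+\rho)/2$. Writing $u_i=u(s_i,1)$ and $k=(1+\rho)/(1-\rho)$, we obtain
$$u_0\le2,\qquad u_1\le k,\qquad u_2\ge1/k,\qquad u_3\le\rho\nu/c\le1/4.$$

Let $q'$ take action 3 at $s_0$ and action 1 elsewhere. The vector $q'-P$ is negative only at $(s_0,1)$, $(s_1,1)$ and $(s_3,1)$, where $q>0$. Thus $q+s(q'-P)$ is an occupancy measure for small $s>0$. Minimality in this direction, with $\phi(0)=0$, gives
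$$\gamma\phi(u_2)\le h\phi(u_0)+\gamma(1-\nu)\phi(u_1)+\gamma\nu\phi(u_3).$$

By concavity, $\phi(v)/\phi(1)$ is at least $v$ for $v\le1$ and at most $v$ for $v\ge1$. Also $\phi(1/4)/\phi(1)\le1/(4\log2)\le1/2$. Dividing by $\gamma\phi(1)$ gives
$$\frac1k\le\frac{2h}\gamma+(1-\nu)k+\frac\nu2\le\frac{2h}\gamma+k-\frac\nu2.$$
Hence $\nu\le4h/\gamma+8\rho/(1-\rho^2)<5h+9\rho$, a contradiction. Every minimizer therefore has $\operatorname{Gap}(q)\ge\gamma\rho(1-\nu)/2\ge0.09\rho$. $\square$

### B.4 Proof of Theorem 4.3

*Proof of (a).* Apply Theorem 4.4, which is proved independently below, with $\hat r=r$, $D=D_q$ and the reward from Lemma B.1. Then $e=0$ and $\varepsilon\le0$, so Eq. (6) gives $\operatorname{Gap}(q)\le M$. For exact scores, $\hat w=(P-cN)_+$ and $\|\hat w-P\|_1=\omega$. Eq. (7) gives $\operatorname{Gap}(q)\le\omega/\beta\le4\omega$. $\square$

*Proof of (b).* Put $d=\sqrt c$.

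First suppose that $\phi$ is not constant on $(0,1)$. Use Eq. (9) with $v_1=v_2=1/(1+d)$ and $R^0=(1,0,1,0)$. This is allowed because $t\le M\le c/(1+d)\le d/(1+d)$. We have $\Delta=0$, overlap $t$, and
$$\langle P^0-Q^0,R^0\rangle=t,\qquad \langle P^0-N^0,R^0\rangle=1-\frac td-\frac{t(1+d)}c=1-\frac tM\ge0.$$
Lemma B.3, applied with $\delta/2$, gives the instance.

Now suppose that $\phi$ is constant on $(0,1)$. Take one state with two actions of true rewards $1$ and $0$, and let
$$P=(1-\lambda,\lambda),\qquad N=(t/c,\ 1-t/c),\qquad q=(1-\lambda-t,\ \lambda+t).$$
Here $\lambda=0$ if $\phi$ is continuous at $0$. Otherwise take $0<\lambda<\min\{\delta,1-t/c\}$.

The odds $u_q$ equal $1$ at the first action. At the second they lie in $[0,1)$, and they are positive if $\lambda>0$. So the constant $\phi(1/2)$ is a reward of $D_q$. The objective thus has a constant subgradient at $q$, and $q$ minimizes it over the simplex. Finally, $J(N)<J(P)$, $\omega\le t+\lambda$ and $\operatorname{Gap}(q)=t$. $\square$

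### B.5 Proof of Theorem 4.4

Let $u=(1-D)/(\eta D)$. The reward $f$ lies in $[0,1]$. It equals $(1-\beta/u)_+$ where $u<1$, lies in $[1-\beta,1]$ where $u=1$, and equals $1$ where $u>1$.

*Proof of Eq. (6).* For $0\le u\le1$ we claim that

$$(u-\beta)_+\le uf,\qquad (u-\alpha)_+\le1-\alpha-(1-u)f.\tag{12}$$

The first inequality follows from the description of $f$. In the second, the right side is at least $u-\alpha$ because $f\le1$. It is also nonnegative, because for $u>0$,
$$(1-u)\Big(1-\frac\beta u\Big)=1+\beta-u-\frac\beta u\le(1-\sqrt\beta)^2=c\beta=1-\alpha.$$

Define $\tilde P=um$ where $u\le1$, and $\tilde P=\max\{P,q\}$ where $u>1$. Then

$$(\tilde P-\alpha q-c\beta N)_+\le(1-\alpha)q+(\tilde P-q)f.\tag{13}$$

Indeed, where $u\le1$ the left side is at most $q(u-\alpha)_++cN(u-\beta)_+$, and Eq. (12) applies. Where $u>1$, the right side equals $\tilde P-\alpha q\ge0$.

Next we compare $\tilde P$ with $P$. Put $\xi=(p+q)(D_q-D)$, so that
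$$(1-D)(p+q)=\eta P+\xi,\qquad D(p+q)=m-\xi.$$
Where $u\le1$, these identities give $um-P=\xi(u+1/\eta)$. Where $u>1$, they give $q-P\le m-P\le\xi(1+1/\eta)$. In both cases $|\tilde P-P|\le|\xi|/\tau$. Since $(p+q)|D_q-\hat D_q|=p|\hat r-r|$, we also have
$$\|\xi\|_1\le e+\mathbb E_p|\hat r-r|.$$

The map $y\mapsto(y-\alpha q-c\beta N)_+-yf$ is 1-Lipschitz. Replacing $\tilde P$ by $P$ in Eq. (13) therefore costs at most $|\xi|/\tau$. Integrating and applying Lemma B.2 gives
$$\alpha\operatorname{Gap}(q)\le1-\alpha+\varepsilon+\|\xi\|_1/\tau.$$
Since $(1-\alpha)/\alpha=c/(1+2\sqrt c)=M$, Eq. (6) follows. $\square$

*Proof of Eq. (7).* Let
$$\tilde w=\Big(\frac{(1-D)(p+q)}\tau-p\Big)_+.$$
The same formula with $\hat D_q$ in place of $D$ gives $\hat w$. Hence $\|\tilde w-\hat w\|_1\le e/\tau$.

If $q>\tilde w$, then $1-D<\tau$, so $u<1$ and $1-f\ge\beta$. If $q<\tilde w$, then $1-D>\tau$, so $u>1$ and $f=1$. Thus $\beta(q-\tilde w)_+\le(q-\tilde w)(1-f)$ everywhere. Since $\int(q-P)(1-f)=\varepsilon$, integration gives
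$$\beta\int(q-\tilde w)_+\le\varepsilon+\int(P-\tilde w)_+.$$
Using $\beta\le1$, we conclude that
$$\operatorname{TV}(q,P)\le\int(q-\tilde w)_++\int(\tilde w-P)_+\le\frac{\varepsilon+\|\tilde w-P\|_1}\beta\le\frac1\beta\Big(\|\hat w-P\|_1+\varepsilon+\frac e\tau\Big).\qquad\square$$
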